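# Outer-Perfect Matrices and Their Excluded Minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shepherd introduced the *outer-perfect* matrices, a class which contains the perfect matrices and the complements of the ideal matrices, and asked for a theory covering both. A 0-1 matrix without zero columns defines an independence system, and it is outer-perfect exactly when the clique and circuit inequalities describe the polytope of that system. We prove that this happens if and only if the graph of two-element circuits is perfect and the circuits form an ideal clutter on every set which induces a bipartite subgraph. Thus the two kinds of constraint create no joint obstruction to integrality. It follows that the excluded minors are four systems on four elements, the odd antiholes on at least seven nodes, and the minimally non-ideal clutters other than the triangle. We also determine when integrality survives the addition of arbitrary matroid constraints on prescribed sets, and we obtain total dual integrality when outer-perfection survives the removal of circuits with three or more elements.

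**AMS Mathematics Subject Classification:** 05C17, 90C27, 90C57.

**Key words:** Perfect matrix, ideal matrix, outer-perfect matrix, independence system, excluded minor.

## 1 Introduction

### 1.1 Perfect Graphs and Ideal Clutters

Throughout, $V$ is a finite set, $\chi^S$ is the incidence vector of $S\subseteq V$, and $x(S)=\sum_{v\in S}x_v$. The *clique relaxation* of a graph $G$ is the polytope
$$\{x\ge 0:\ x(K)\le 1 \text{ for each clique } K\},$$
and $\omega$ denotes the size of a largest clique. We use the following facts.

**Theorem 1.1**

1. *(Lovász [13], Fulkerson [7], Chvátal [2]) A graph is perfect if and only if its clique relaxation is integral. In that case the defining system is totally dual integral.*
2. *(Padberg [14]) For a minimally imperfect graph, $\frac1\omega\mathbf 1$ is a vertex of the clique relaxation.*
3. *(Chudnovsky, Robertson, Seymour, Thomas [1]) The minimally imperfect graphs are the odd holes and odd antiholes, each on at least five nodes.*

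A *clutter* $\mathcal C$ is a family of subsets of $V$, none containing another. The clutter, or its incidence matrix, is *ideal* if $\{y\ge0: y(C)\ge1 \text{ for } C\in\mathcal C\}$ is integral. Adding the bounds $y\le \mathbf 1$ does not affect integrality. After the substitution $x=\mathbf 1-y$, idealness therefore means that
$$\{0\le x\le \mathbf 1:\ x(C)\le |C|-1 \text{ for each } C\in\mathcal C\} \tag{1}$$
is integral.

To *delete* an element is to discard the members containing it. To *contract* it is to remove it from every member and keep the minimal sets. Both operations preserve idealness, and so does passing to the *blocker*, the clutter of minimal sets meeting every member [11]; see [4]. A clutter is *minimally non-ideal* if it is not ideal but all its proper minors are. One family of examples consists of the *degenerate projective planes* $F_k$, $k\ge2$, with members $\{1,\dots,k\}$ and $\{0,1\},\dots,\{0,k\}$. We call $F_2$ the *triangle*.

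**Theorem 1.2 (Lehman [12])** *Let $\mathcal C$ be a minimally non-ideal clutter on $n$ elements which is not a degenerate projective plane. Let $r$ and $\tau$ be the least sizes of a member of $\mathcal C$ and of its blocker. Then $r\ge2$ and $r\tau>n$.*

### 1.2 Outer-Perfect Matrices

Let $A$ be a 0-1 matrix with column set $V$ and no zero column, and put $P(A)=\{a\ge0: Aa\le\mathbf 1\}$. The matrix is *perfect* if $P(A)$ is integral. Shepherd [17] calls it *outer-perfect* if each vertex of $P(A)$ is either a 0-1 vector or has the form $\chi^S/(|S|-1)$. He arrived at this class through a projective transformation between packing and covering polyhedra, while looking for a common generalization of perfection and idealness. Our purpose is to characterize it.

Call a set *independent* if it lies in the support of a row of $A$. The minimal dependent sets are the *circuits*. Those of size two form the edge set of a graph $G$ on $V$, and the others are called *long*. We shall see that $A$ is outer-perfect precisely when
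$$0\le x\le \mathbf 1,\qquad x(K)\le1\ \ (K \text{ a clique of } G),\qquad x(C)\le|C|-1\ \ (C\text{ a circuit}) \tag{2}$$
defines an integral polytope. These are the clique and cover inequalities of integer programming. The main result is the following.

**Theorem 1.3** *A 0-1 matrix without zero columns is outer-perfect if and only if*

1. *its graph $G$ is perfect, and*
2. *for each $U\subseteq V$ such that $G[U]$ is bipartite, the circuits contained in $U$ form an ideal clutter.*

The first condition ignores the long circuits. The second ignores every clique with more than two nodes. So the two kinds of constraint can be tested separately, although they act on the same variables.

For example, take as independent the node sets inducing acyclic subgraphs of a loopless digraph, so that $G$ is the graph of directed 2-cycles. Clique and cycle inequalities then describe the convex hull exactly when $G$ is perfect and the cycle inequalities suffice on every node set where $G$ is bipartite.

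Theorem 1.3 also yields the excluded minors (Theorem 4.2). As with Lehman's theorem, this does not enumerate the minimally non-ideal clutters. It lists all the other obstructions.

### 1.3 Earlier Common Generalizations

The closest earlier result is due to Sebő [15]; see also Gasparyan, Preissmann and Sebő [9]. He studies systems $A_1x\le\mathbf 1$, $A_2x\ge\mathbf 1$, $x\ge0$, and determines when such a system or one of its minors has a fractional vertex. His theorem contains the perfect and ideal cases, together with further cases in which both kinds of row are needed.

In (2) the covering rows act instead on the complemented variables. The polytope is then down-monotone, its minors arise from faces, and we can characterize the integrality of the polytope itself. A different extension of Lehman's theorem, to ideal set functions, was given by Király and Pap [10].

Our dimension count in Section 3 adapts the one Lehman used for deletion-minimal matrices [12], which is also explained in [15] and [16]. It ends with an inequality of de Bruijn and Erdős [5]. The additional step is to show that the resulting configuration cannot contain both a triangle and a circuit row of size at least three.

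## 2 Cliques and Circuits

An *independence system* $\mathcal I$ on $V$ is a family of subsets, closed under taking subsets, which contains the empty set and every singleton. Its circuits and its graph are defined as above. Write $P(\mathcal I)$ for the convex hull of the incidence vectors of its members, and $R(\mathcal I)$ for the polytope (2). The integral points of $R(\mathcal I)$ are exactly the vertices of $P(\mathcal I)$.

Three observations will be used repeatedly.

- A long circuit is a stable set of $G$.
- If $D$ is dependent, then $x(D)\le|D|-1$ is valid for $R(\mathcal I)$.
- If $G$ has no triangle, then $R(\mathcal I)$ is the polytope (1) for the clutter of circuits.

**Proposition 2.1** *Let $A$ have no zero column, and let $\mathcal I$ be its independence system. Then $A$ is outer-perfect if and only if $R(\mathcal I)$ is integral.*

**Proof:** The polytopes $P(A)$ and $P(\mathcal I)$ form an antiblocking pair [7]. Hence $P(\mathcal I)$ is defined by nonnegativity and the inequalities $a\cdot x\le1$, where $a$ runs over the vertices of $P(A)$.

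Suppose that $A$ is outer-perfect. If $\chi^S$ is a vertex of $P(A)$, then $S$ is a clique. If $\chi^S/(|S|-1)$ is a vertex, then $S$ is dependent. Each of the defining inequalities is therefore valid for $R(\mathcal I)$, and so $R(\mathcal I)=P(\mathcal I)$.

Conversely, suppose that $R(\mathcal I)=P(\mathcal I)$. By antiblocking duality, every vertex of $P(A)$ arises from a vector $\chi^K$ or $\chi^C/(|C|-1)$ by setting some coordinates, possibly none, to zero. If a nonzero coordinate of $\chi^C/(|C|-1)$ is set to zero, the resulting vector has coordinate sum at most one. It is then a convex combination of the origin and the unit vectors, all of which lie in $P(A)$. So it is a vertex only if it is a 0-1 vector. □

We accordingly call $\mathcal I$ *outer-perfect* if $R(\mathcal I)$ is integral, and *ideal* if its circuits form an ideal clutter. Every ideal system is outer-perfect.

The complements of the maximal independent sets form the blocker of the circuits. Thus, with $J$ the all-ones matrix, $\mathcal I$ is ideal if and only if $J-A$ is ideal. At the other extreme, the outer-perfect systems without long circuits are the stable set systems of perfect graphs.

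Let $W$ and $T$ be disjoint sets such that $T$ is independent and $T\cup\{v\}$ is independent for each $v\in W$. The system
$$\{X\subseteq W:\ X\cup T\in\mathcal I\} \tag{3}$$
is a *minor* of $\mathcal I$. Its circuits are obtained from those of $\mathcal I$ by contracting $T$ and deleting $V-(T\cup W)$. Conversely, each minor of the circuit clutter whose members all have size at least two arises in this way. When $T=\emptyset$ we call (3) the *restriction* to $W$, written $\mathcal I|W$.

**Proposition 2.2** *Every minor of an outer-perfect system is outer-perfect.*

**Proof:** Let $\mathcal I'$ be the minor (3). Then $P(\mathcal I')$ may be identified with the face of $P(\mathcal I)=R(\mathcal I)$ on which $x$ is one on $T$ and zero outside $T\cup W$. After these values are substituted in (2), each remaining constraint which does not follow from the bounds belongs to a clique or a dependent set of $\mathcal I'$. Hence $R(\mathcal I')\subseteq P(\mathcal I')$. □

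## 3 Deletion-Minimal Systems

In this section $H$ is a graph on a nonempty set $W$ of $n$ nodes. Further, $\mathcal D$ is a family of subsets of $W$, each of size at least two, whose members of size at least three are stable in $H$. Let
$$R=\{0\le x\le\mathbf 1:\ x(K)\le1 \text{ for each clique } K \text{ of } H,\ \ x(D)\le|D|-1\text{ for each }D\in\mathcal D\}.$$
The two-element members of $\mathcal D$ need not be edges of $H$.

**Theorem 3.1** *Suppose that $R\cap\{x:x_i=0\}$ is integral for each $i\in W$, and that $R$ has a vertex $w$ with $0<w_i<1$ for all $i$. If $H$ contains a triangle, then $w$ is a vertex of the clique relaxation of $H$.*

Assume the hypotheses in the first sentence of the theorem, and put $y=\mathbf 1-w$. Choose $n$ linearly independent constraints which are tight at $w$, and call their supports the *rows*. No bound is tight, so each row has at least two elements. There are three kinds of row:

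- a *pair* $S$ has $|S|=2$ and $w(S)=y(S)=1$;
- a *clique row* $S$ is a clique with $|S|\ge3$ and $w(S)=1$;
- a *circuit row* $S$ is a stable set with $|S|\ge3$ and $y(S)=1$.

Let $d(i)$ be the number of rows containing $i$. The point $w-w_i\chi^{\{i\}}$ lies in an integral face of $R$. Write it as a convex combination, with positive coefficients, of affinely independent 0-1 points of that face. Let $\mathcal Z_i$ be the family of supports of these points. Every member of $\mathcal Z_i$ is a stable set of $H$ which avoids $i$ and satisfies with equality each row not containing $i$.

**Lemma 3.2** *If $S$ is a row and $i\notin S$, then $|S|=|\mathcal Z_i|=d(i)$. If $S$ is a clique row, each of its elements belongs to exactly one member of $\mathcal Z_i$. If $S$ is a circuit row, each of its elements belongs to all but one member of $\mathcal Z_i$.*

**Proof:** The $n-d(i)$ rows avoiding $i$, together with the equation $x_i=0$, are linearly independent. They define an affine space of dimension $d(i)-1$, and so $|\mathcal Z_i|\le d(i)$.

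Let $S$ be a row avoiding $i$. If $S$ is a pair or a clique row, each member of $\mathcal Z_i$ contains exactly one element of $S$. Since $w>0$, every element of $S$ occurs in some member. If $S$ is a circuit row, each member omits exactly one element of $S$. Since $y>0$, every element of $S$ is omitted by some member. In all cases,
$$|S|\le|\mathcal Z_i|\le d(i). \tag{4}$$

Next, no row equals $W$. Otherwise $w(W)=1$ or $y(W)=1$. But every row $S$ has $w(S)\ge1$ and $y(S)\ge1$, and both vectors are positive. All rows would then equal $W$, contradicting linear independence because $n\ge2$.

Counting the pairs $(S,i)$ with $i\notin S$ and using (4), we obtain
$$n=\sum_S\ \sum_{i\notin S}\frac1{n-|S|}\ \le\ \sum_i\ \sum_{S\not\ni i}\frac1{n-d(i)}\ \le\ n .$$
Equality therefore holds throughout (4). The last two assertions follow from $|S|=|\mathcal Z_i|$ and the preceding description of the members of $\mathcal Z_i$. □

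**Corollary 3.3** *If a clique row $K$ meets a circuit row $C$, then $|K\cap C|=1$ and $K\cup C=W$.*

**Proof:** A clique and a stable set share at most one node. Suppose that $i\notin K\cup C$. By Lemma 3.2, the common element belongs to exactly one member of $\mathcal Z_i$, and also to all but one. This is impossible, since $|\mathcal Z_i|=|K|\ge3$. □

**Proof of Theorem 3.1:** Let $\Delta$ be a triangle of $H$, so that $w(\Delta)\le1$. We show in three steps that all rows are clique rows.

*No row is a pair.* Suppose that $S$ is a pair, and choose $i\notin S$. By Lemma 3.2, $\mathcal Z_i$ has two members. Each $j\ne i$ belongs to exactly one of them, because $0<w_j<1$. Choose distinct $j,k\in\Delta-\{i\}$. Being adjacent, they belong to different members, and so $w_j+w_k=1$. The third node of $\Delta$ has positive weight, which contradicts $w(\Delta)\le 1$.

*Some row is a clique row.* Otherwise all rows are circuit rows, and hence stable sets. No two of them cover $\Delta$, so any two avoid a common element. By Lemma 3.2 they all have the same size $r\ge3$. The nonsingular system $y(S)=1$ then has the solution $y=\frac1r\mathbf 1$. This gives $w(\Delta)\ge2$, a contradiction.

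*No row is a circuit row.* Suppose that there are rows of both kinds.

Assume first that every clique row is disjoint from every circuit row. The nonsingular matrix of rows is then block diagonal, so the circuit rows alone determine the coordinates on their union. Choose $i$ in a clique row. A member of $\mathcal Z_i$ satisfies all the circuit rows with equality, so its incidence vector agrees with $w$ on that union. This is impossible, since those coordinates of $w$ are fractional.

Hence some clique row $K$ meets some circuit row $C$. By Corollary 3.3,
$$K\cap C=\{v\},\qquad W=K\cup C,\qquad n=|K|+|C|-1 .$$

Let $K'$ be any other clique row. Since $w(K')=w(K)$ and $w>0$, the set $K'$ is not contained in $K$. So it contains some $u\in C-\{v\}$. Applying Corollary 3.3 to $K'$ and $C$ gives
$$K'=(K-\{v\})\cup\{u\}. \tag{5}$$
In the same way, using $y$ in place of $w$, any other circuit row has the form
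$$C'=(C-\{v\})\cup\{u'\}\qquad\text{with } u'\in K-\{v\}. \tag{6}$$

Rows of the forms (5) and (6) cannot both occur, since they would share the two elements $u$ and $u'$. The number of rows is therefore at most $1+\max\{|K|,|C|\}$. As $|K|,|C|\ge3$, this is less than $n$, a contradiction.

Thus $w$ satisfies $n$ linearly independent clique constraints with equality. It lies in the clique relaxation of $H$, and so it is a vertex of that polytope. □

## 4 Outer-Perfect Systems

**Proof of Theorem 1.3:** By Proposition 2.1 we may work with the independence system $\mathcal I$.

Suppose that $\mathcal I$ is outer-perfect. If $G[U]$ is bipartite, then $\mathcal I|U$ is outer-perfect and its graph has no triangle, so it is ideal.

If $G$ is not perfect, let $G[U]$ be minimally imperfect, with clique number $\omega\ge2$. By Theorem 1.1, the point $x=\frac1\omega\chi^U$ is a vertex of the clique relaxation of $G$. Every circuit $C$ satisfies $x(C)\le|C|/2\le|C|-1$. So $x$ lies in $R(\mathcal I)$ and is a fractional vertex of it, a contradiction.

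Conversely, suppose that both conditions hold but $R(\mathcal I)$ is not integral. Among its fractional vertices, choose $w$ with as few fractional coordinates as possible. Put
$$W=\{v:0<w_v<1\},\qquad T=\{v:w_v=1\}.$$
No edge of $G$ joins $T$ to $T\cup W$. Consider the face of $R(\mathcal I)$ on which $x$ is one on $T$ and zero outside $T\cup W$. In the coordinates $W$, this face is the polytope $R$ of Section 3, with
$$H=G[W],\qquad \mathcal D=\{C\cap W:\ C\subseteq T\cup W\text{ is a circuit}\}.$$
Each $D\in\mathcal D$ satisfies $w(D)\le|D|-1$, which forces $|D|\ge2$. If $|D|\ge3$, then $D$ lies in a long circuit and is stable.

For $i\in W$, the vertices of $R\cap\{x:x_i=0\}$ correspond to vertices of $R(\mathcal I)$ with fewer than $|W|$ fractional coordinates. By the choice of $w$ they are integral. So Theorem 3.1 applies.

Since $H$ is perfect, its clique relaxation has no fractional vertex. Hence $H$ has no triangle, and, being perfect, it is bipartite. The nodes of $T$ are isolated in $G[T\cup W]$, so this graph is bipartite too. By the second condition, $R(\mathcal I|(T\cup W))$ is integral. But the restriction of $w$ to $T\cup W$ is a fractional vertex of this polytope. □

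The theorem also decides integrality when the constraints are listed arbitrarily.

**Corollary 4.1** *Let $\mathcal K$ and $\mathcal D$ be families of sets of size at least two. Let $\mathcal I$ be the independence system of 0-1 solutions of*
$$0\le x\le \mathbf 1,\qquad x(K)\le1\ \ (K\in\mathcal K),\qquad x(D)\le|D|-1\ \ (D\in\mathcal D), \tag{7}$$
*and let $G$ be its graph. Then (7) defines an integral polytope if and only if $\mathcal I$ satisfies both conditions of Theorem 1.3 and $\mathcal K$ contains every maximal clique of $G$ of size at least three.*

**Proof:** Each inequality of (7) is valid for $R(\mathcal I)$. So if (7) defines an integral polytope, that polytope equals $P(\mathcal I)$, and $\mathcal I$ is outer-perfect.

Let $K$ be a maximal clique. The inequality $x(K)\le1$ is tight for each singleton of $K$, and for a pair $\{v,u\}$ whenever $v\notin K$ and $u\in K$ is not adjacent to $v$. It therefore defines a facet of $P(\mathcal I)$. In the integral case it must occur in (7), and for $|K|\ge3$ this means that $K\in\mathcal K$.

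Conversely, every circuit of $\mathcal I$ either belongs to $\mathcal D$ or is a pair inside a member of $\mathcal K$. So if $\mathcal K$ contains the stated cliques, then (7) defines $R(\mathcal I)$. □

### Excluded Minors

For $t=1,2,3$, let $E_t$ be the system on $\{0,1,2,3\}$ whose circuits arise from the three sets $\{1,2\},\{1,3\},\{2,3\}$ by adding the element $0$ to exactly $t$ of them. Let $E_4$ be obtained from $E_3$ by adding the circuit $\{1,2,3\}$. Thus $E_4$ is the uniform matroid of rank two on four elements.

**Theorem 4.2** *The minor-minimal independence systems which are not outer-perfect are precisely*

1. *$E_1$, $E_2$, $E_3$ and $E_4$;*
2. *the stable set systems of the odd antiholes on at least seven nodes;*
3. *the systems whose circuits form a minimally non-ideal clutter other than the triangle.*

**Proof:** We first check that each listed system is an excluded minor.

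The graph of $E_t$ is bipartite, and contracting $0$ gives the triangle, which is not ideal. So $E_t$ is not outer-perfect. Every system on at most three elements is outer-perfect, since it is either the stable set system of a perfect graph or has a single circuit.

An odd antihole is imperfect. Its proper minors are proper induced subgraphs, and these are perfect.

In the third case the graph has no triangle, since restricting to one would give a proper non-ideal minor. Hence $R(\mathcal I)$ is the polytope (1), which is not integral. All proper minors are ideal, and so they are outer-perfect.

Now let $\mathcal I$ be any system which is not outer-perfect. We find a listed minor. If $G$ contains an odd antihole on at least seven nodes, then that antihole contains no stable triple, and hence no long circuit. The corresponding restriction is of the second kind.

Otherwise, by Theorems 1.1 and 1.3, there is a set $U$ such that $G[U]$ is an odd hole or is bipartite, and $\mathcal I|U$ is not outer-perfect. In particular $G[U]$ has no triangle and $\mathcal I|U$ is not ideal. So the circuit clutter of $\mathcal I|U$ has a minimally non-ideal minor. We are done unless this minor is a triangle, say on $\{1,2,3\}$.

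In that case there is a set $T\subseteq U-\{1,2,3\}$ such that $T\cup\{i\}$ is independent and $T\cup\{i,j\}$ is dependent for all distinct $i,j\in\{1,2,3\}$. Choose $T$ minimal. It is nonempty because $G[U]$ has no triangle. Name one of its elements $0$, contract the others, and restrict to $\{0,1,2,3\}$.

In the resulting minor each $\{0,i\}$ is independent and each $\{0,i,j\}$ is dependent. Hence exactly one of $\{i,j\}$ and $\{0,i,j\}$ is a circuit, for each pair $i,j$. By the minimality of $T$, the second alternative occurs at least once. The only other possible circuit is $\{1,2,3\}$, and it can occur only if the second alternative holds for all three pairs. So the minor is one of $E_1,\dots,E_4$. □

Apart from the small and degenerate cases, a single numerical test detects all of these obstructions. Let $\alpha(\mathcal I)$ be the size of a largest independent set. Let $\rho(\mathcal I)$ be the least of $1/\omega$ and the numbers $(|C|-1)/|C|$, taken over all circuits $C$.

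**Corollary 4.3** *Suppose that $\mathcal I$ has none of $E_1,\dots,E_4$ as a minor, and no minor whose circuits form $F_k$ with $k\ge3$. Then $\mathcal I$ is outer-perfect if and only if*
$$\alpha(\mathcal I')\ \ge\ \rho(\mathcal I')\,|W|$$
*for every minor $\mathcal I'$ on a nonempty set $W$.*

**Proof:** The vector $\rho(\mathcal I')\mathbf 1$ lies in $R(\mathcal I')$, which gives necessity.

For sufficiency we show that the remaining excluded minors fail the test. An odd antihole on $n$ nodes has $\alpha=2$ and $\rho=2/(n-1)$. A nondegenerate minimally non-ideal clutter has no triangle in its graph, so $\rho=(r-1)/r$ in the notation of Theorem 1.2. For such a clutter, $\alpha=n-\tau<n-n/r=\rho n$. □

For graphs the test is the familiar inequality $\alpha\omega\ge n$. When the graph has no triangle, it is Lehman's inequality $r\tau\le n$.

### Matroid Constraints

Cliques and circuits are the uniform matroids of rank one and of corank one. The count of Section 3 already fails for rank two on four elements.

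To see this, take a tree formed by three paths of length three with a common end $c$. Impose the nine edge constraints, and the constraint $x(S)\le2$, where $S$ consists of $c$ and the three leaves. The ten corresponding equations have the unique solution $\frac12\mathbf 1$.

On any proper subset of the nodes, sign each component of the induced forest alternately with $\pm1$. Each component contributes $0$ or $\pm1$ to $S$, so the signs can be chosen to make the total on $S$ equal to $0$ or $\pm1$. By Ghouila-Houri's criterion (see [4]), deleting any column leaves a totally unimodular matrix. Thus every face $x_i=0$ is integral. Nevertheless $|S|=4$, while each node outside $S$ lies in only two rows.

There is still an exact answer if we require integrality for *every* choice of matroids on given sets. For a matroid on $S\subseteq V$ with rank function $r$, its *constraints* are $x(X)\le r(X)$ for $X\subseteq S$. A *pairing* on $S$ is a possibly empty family of disjoint pairs in $S$, with constraints $x_u+x_v\le1$. The device of pairing the elements of a constraint is familiar from total unimodularity [3].

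**Lemma 4.4** *Let $P\subseteq[0,1]^V$ be a polytope and let $S_1,\dots,S_m\subseteq V$. The following are equivalent.*

1. *Adding to $P$ the constraints of one matroid on each $S_j$ always gives an integral polytope.*
2. *Adding to $P$ the constraints of one pairing on each $S_j$ always gives an integral polytope.*

**Proof:** A pairing defines a partition matroid, so the first statement implies the second.

Assume the second statement. In particular, $P$ is integral. Suppose that some choice of matroids gives a fractional vertex $w$. For each matroid, the sets whose rank constraints are tight at $w$ are closed under union and intersection, and their incidence vectors are spanned by those of a chain [6]. Taking successive differences along these chains gives a family $\mathcal B$ of sets, disjoint within each matroid, such that the numbers $k_B=w(B)$ are integers and $w$ is a vertex of
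$$P\cap\{x:\ x(B)=k_B\text{ for each }B\in\mathcal B\}.$$

Replace $\mathcal B$ by a minimal subfamily for which this polytope is not integral. Choose $B_0\in\mathcal B$, and let $P'$ be the integral polytope defined without the equation for $B_0$. A fractional vertex of $P'\cap\{x:x(B_0)=k_{B_0}\}$ lies in the interior of an edge $[\chi^Y,\chi^Z]$ of $P'$, where
$$|Y\cap B_0|<k_{B_0}<|Z\cap B_0|.$$
So we can choose distinct $u,v\in(Z-Y)\cap B_0$.

For every other $B\in\mathcal B$, the sets $(Y-Z)\cap B$ and $(Z-Y)\cap B$ have equal size. Pair them off with each other. Together with $\{u,v\}$, these pairs give one pairing on each $S_j$.

The midpoint $z=\frac12(\chi^Y+\chi^Z)$ satisfies all the pair constraints with equality. By assumption, it is a convex combination of 0-1 points of $P$ which contain exactly one element of each pair and agree with $z$ on its integral coordinates. These points satisfy the equations for all members of $\mathcal B$ other than $B_0$, so they lie in $P'$. Since $z$ lies on an edge of $P'$, each of them is $\chi^Y$ or $\chi^Z$. But neither $Y$ nor $Z$ contains exactly one of $u,v$, a contradiction. □

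**Theorem 4.5** *Let $\mathcal I$ be an independence system and let $S_1,\dots,S_m\subseteq V$. The system (2), together with the constraints of one matroid on each $S_j$, defines an integral polytope for every choice of matroids if and only if the following holds. Whenever the pairs of one pairing on each $S_j$ are declared dependent, no new edge lies in a triangle, and the resulting system satisfies both conditions of Theorem 1.3.*

**Proof:** Apply Lemma 4.4 to $R(\mathcal I)$. Then apply Corollary 4.1, taking for $\mathcal K$ the cliques of $G$ of size at least two, and for $\mathcal D$ the circuits together with the added pairs. □

When $m=0$ this is Theorem 1.3. When every set is independent and $m=2$, the condition holds because the union of two pairings is a bipartite graph. That case is Edmonds' description of the matroid intersection polytope [6].

### Total Dual Integrality

The system (2) is totally dual integral for perfect graphs, but not for all ideal clutters; the triangles of $K_4$ are the standard example [4]. The following sufficient condition covers perfect graphs as well as the balanced clutters treated in [8].

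**Proposition 4.6** *Suppose that $\mathcal I$ remains outer-perfect whenever any family of long circuits, possibly empty, is removed from its circuit clutter. Then (2) is totally dual integral.*

**Proof:** For an integral vector $c$, let $\alpha(c)$ be the maximum of $c\cdot x$ over $R(\mathcal I)$. This is a nonnegative integer. We use induction on the number of long circuits, and then on $\alpha(c)$. If there is no long circuit, Theorem 1.1 applies.

Otherwise choose a long circuit $C$, and let $\alpha'$ be the maximum when its constraint is dropped. If $\alpha'=\alpha(c)$, an integral optimal dual solution for the smaller system suffices.

If not, then $\alpha'\ge\alpha(c)+1$. The value $\alpha'$ is attained by a 0-1 vector which violates only the constraint for $C$, and does so by one. Hence an optimal dual solution for $c$ has multiplier at least one on $C$. Reducing this multiplier by one shows that
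$$\alpha(c-\chi^C)\le\alpha(c)-(|C|-1).$$
By induction there is an integral optimal dual solution for $c-\chi^C$. Raising its multiplier on $C$ by one gives an integral optimal dual solution for $c$. □

Two questions remain open here. The first is whether (2) is totally dual integral whenever $G$ is perfect and the circuit system on each bipartite restriction is totally dual integral. The second is whether perfection can be dropped from Theorem 1.3 if the clique relaxation is replaced by the stable set polytope of $G$. Lemma 3.2 does not extend directly to this setting, because a point on a general facet may be a convex combination of fewer stable sets than there are nodes in the support of the facet.

## References

[1] M. Chudnovsky, N. Robertson, P. Seymour, R. Thomas, The strong perfect graph theorem, *Annals of Mathematics* **164**, (2006), 51-229.

[2] V. Chvátal, On certain polytopes associated with graphs, *Journal of Combinatorial Theory B* **18**, (1975), 138-154.

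[3] F.G. Commoner, A sufficient condition for a matrix to be totally unimodular, *Networks* **3**, (1973), 351-365.

[4] G. Cornuéjols, *Combinatorial Optimization: Packing and Covering*, SIAM, Philadelphia, (2001).

[5] N.G. de Bruijn, P. Erdős, On a combinatorial problem, *Indagationes Mathematicae* **10**, (1948), 421-423.

[6] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, (1970), 69-87.

[7] D.R. Fulkerson, Anti-blocking polyhedra, *Journal of Combinatorial Theory B* **12**, (1972), 50-71.

[8] D.R. Fulkerson, A.J. Hoffman, R. Oppenheim, On balanced matrices, *Math. Programming Study* **1**, (1974), 120-132.

[9] G. Gasparyan, M. Preissmann, A. Sebő, Imperfect and nonideal clutters: a common approach, *Combinatorica* **23**, (2003), 283-302.

[10] T. Király, J. Pap, An extension of Lehman's theorem and ideal set functions, *Discrete Applied Mathematics* **209**, (2016), 251-263.

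[11] A. Lehman, On the width-length inequality, *Math. Programming* **17**, (1979).

[12] A. Lehman, The width-length inequality and degenerate projective planes, in *Polyhedral Combinatorics*, eds. W. Cook, P.D. Seymour, American Mathematical Society, (1990).

[13] L. Lovász, Normal hypergraphs and the perfect graph conjecture, *Discrete Mathematics* **2**, (1972), 253-267.

[14] M.W. Padberg, Perfect zero-one matrices, *Math. Programming* **6**, (1974), 180-196.

[15] A. Sebő, Characterizing noninteger polyhedra with 0-1 constraints, in *Integer Programming and Combinatorial Optimization*, Lecture Notes in Computer Science **1412**, Springer, (1998), 37-52.

[16] P.D. Seymour, On Lehman's width-length characterization, in *Polyhedral Combinatorics*, eds. W. Cook, P.D. Seymour, American Mathematical Society, (1990).

[17] F.B. Shepherd, Applying Lehman's theorems to packing problems, *Math. Programming* **71**, (1995), 353-367.
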